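\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sinc}{sinc}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prob}{Problem}
\newtheorem{rem}{Remark}

\title{\LARGE\bf A short proof of safety and stability for barrier-feedback platooning on curved roads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Chen, Tang, Johansson and M{\aa}rtensson on platooning with constructive barrier feedback. The theorem concerns kinematic bicycles behind a leader that moves forward at constant speed, on a road whose radius of curvature exceeds its half-width and whose curvature has a bounded derivative. If the followers start safely and satisfy an explicit bound on their lateral and heading errors, then they stay safe, their inputs are bounded, and the formation is asymptotically stable. The proof has two ingredients. First, the lateral and longitudinal closed loops are instances of the same damped oscillator. Second, one differential inequality keeps this oscillator in a compact subset of the safe region, even when a vehicle reverses. No analysis near the singularity of the feedback is then needed. Under the same hypotheses, the proof also gives explicit safety margins and exponential convergence.
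\end{abstract}

\section{Introduction}
Vehicles that merge into a platoon must reach a common path and a prescribed spacing without hitting each other or leaving the road. Constructive barrier feedback, introduced by Tang et al.\ \cite{Tang}, addresses this by adding to a nominal controller a damping term proportional to $\dot d/d$, where $d$ is the distance to an obstacle. It has been applied to platoons on straight roads \cite{Straight} and to robot navigation \cite{DAF}. Chen, Tang, Johansson and M{\aa}rtensson \cite{Chen} extended it to kinematic bicycles on curved roads. Their main result, \cite[Theorem~1]{Chen}, asserts safety, bounded inputs and asymptotic stability.

The proof in \cite{Chen}, the only earlier one known to us, first excludes collisions in finite time by two contradiction arguments. This leaves open that $d\to0$ as $t\to\infty$. To bound the steering input in that case, it makes two changes of the independent variable and studies two auxiliary differential equations. Convergence is then deduced with Barbalat's lemma. For the bound on the longitudinal feedback and for both convergence arguments, the reader is referred to \cite[Lemma~2]{Tang} and its proof.

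Singular damping has also been studied in flocking. Choi, Kalise and Peters \cite{CKP} exclude finite-time collisions in a string of agents by using a primitive of the damping coefficient. They obtain exponential convergence from an energy with a cross term, assuming among other things that the gaps are bounded away from zero. Kim and Peszek \cite{KP} obtain a time-uniform gap for a model with a bonding force, by an indirect argument that compares the energy with its value at a collision. Neither model includes steering.

In this paper the time-uniform gap is proved first, directly and with an explicit constant. The state then stays in a compact set on which no denominator of the controller vanishes, so the input bounds are immediate and convergence follows as for a linear oscillator. The argument is carried out once and serves both control loops. It does not depend on the sign of the velocity until convergence is considered, so reversals need no separate treatment. The only outside result used is the basic existence theorem for ordinary differential equations.

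The controller, the theorem and the two quadratic energies are taken from \cite{Chen}. Path coordinates and nominal steering laws of this kind go back to Samson and coauthors \cite{MS}. Comparing a speed with a primitive of the damping coefficient is classical for Li\'enard equations and is used in flocking in \cite{HL,CKP}. The cross term in the convergence proof is standard. The contribution here is the reduction of both loops to one oscillator, together with the function \eqref{eq:F} that confines it.

Section~\ref{sec:pre} states the oscillator lemma. Sections~\ref{sec:problem} and~\ref{sec:control} recall the model and the controller. Section~\ref{sec:stab} states the results, Section~\ref{sec:concl} concludes, and the Appendix contains the proofs.

\section{Preliminary}\label{sec:pre}
\subsection{An oscillator with barrier damping}
Let $I$ be an open interval containing $0$. Call a continuous function $b:I\to(0,\infty)$ a \emph{barrier} if its primitive
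\[
B(x)=\int_0^x b(r)\,dr
\]
maps $I$ onto $\mathbb R$. Fix $\kappa>0$ and $R\in(0,\infty]$. On $\Omega=I\times(-R,R)$ consider
\begin{equation}\label{eq:osc}
\left\{
\begin{aligned}
\dot x&=\omega z\\
\dot z&=-\kappa\omega x-|\omega|\,g z
\end{aligned}
\right.
\end{equation}
with energy $E=\kappa x^2+z^2$. The functions $\omega=\omega(t,x,z)$ and $g=g(x,z)$ are continuous on $[0,\infty)\times\Omega$ and locally Lipschitz in $(x,z)$. The rate $\omega$ may vanish and change sign. By the existence theorem, each initial state has a unique maximal solution, and this solution is defined for all $t\ge0$ if it stays in a compact subset of $\Omega$.

\begin{lem}\label{lem:osc}
Suppose that $g(x,z)\ge b(x)$ for a barrier $b$. For every initial state in $\Omega$ with $E(0)<R^2$:
\begin{enumerate}
\item the solution exists for all $t\ge0$ and stays in a compact subset of $\Omega$, the energy is nonincreasing, and
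\begin{equation}\label{eq:bound}
\begin{aligned}
B(x(t))&\le\max\{B(x(0)),0\}+\sqrt{E(0)},\\
B(x(t))&\ge\min\{B(x(0)),0\}-\sqrt{E(0)};
\end{aligned}
\end{equation}
\item if $\liminf_{t\to\infty}\omega>0$ along the solution, then $E\to0$ exponentially.
\end{enumerate}
\end{lem}

See Appendix~\ref{app:osc} for the proof. Throughout the paper, the constants in exponential estimates may depend on the initial state.

\section{Problem formulation}\label{sec:problem}
There are $n$ vehicles, each with position $\mathbf p_i\in\mathbb R^2$, heading $\theta_i$ and signed speed $v_i$. They obey
\begin{equation}\label{eq:bicycle}
\dot{\mathbf p}_i=v_i(\cos\theta_i,\sin\theta_i)^\top,\quad
\dot v_i=a_i,\quad \dot\theta_i=v_i\chi_i,
\end{equation}
with inputs $a_i$ and $\chi_i$. The reference path has arc length $s\in\mathbb R$ and curvature $\chi^r(s)$. Let $s_i$ be the arc length of the projection of $\mathbf p_i$ on the path, followed continuously in time. Let $\tilde y_i$ and $\tilde\theta_i$ be the lateral and heading errors at that point, and put
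\[
\chi_i^r=\chi^r(s_i),\qquad
h_i=\frac{1-\chi_i^r\tilde y_i}{\cos\tilde\theta_i}.
\]
While $|\chi_i^r\tilde y_i|<1$ and $|\tilde\theta_i|<\pi/2$, the kinematics take the usual form \cite{MS,Chen}
\begin{gather}
\dot s_i=v_i^r:=v_i/h_i,\label{eq:vr}\\
\dot{\tilde y}_i=v_i\sin\tilde\theta_i,\qquad
\dot{\tilde\theta}_i=v_i\,(\chi_i-\chi_i^r/h_i).\label{eq:frenet}
\end{gather}

\begin{assumption}\label{ass:graph}
Vehicle $1$ is the leader. Each vehicle $i\ge2$ receives information from vehicle $i-1$.
\end{assumption}

\begin{assumption}\label{ass:leader}
The leader satisfies $\tilde y_1=\tilde\theta_1=0$ and $v_1=v^*>0$. The speed $v^*$ is constant or, more generally, a $C^1$ function of time with $v^*$, $1/v^*$ and $\dot v^*$ bounded. The desired spacings are constants $e_i^*>\epsilon$, where $\epsilon>0$ is the longitudinal margin.
\end{assumption}

\begin{assumption}\label{ass:road}
The path is the center line of a road of half-width $w$, with $w|\chi^r(s)|<1$ for all $s$. The lateral margin satisfies $0<\epsilon_w<w$. The function $\chi^r$ is differentiable with a bounded derivative.
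\end{assumption}

For $i\ge2$ the relative and absolute errors are
\begin{align*}
\tilde e_i&=s_{i-1}-s_i-e_i^*, & \nu_i&=v_{i-1}^r-v_i^r,\\
\tilde s_i&=s_i-s_i^*, & \tilde v_i&=v_i-v^*,
\end{align*}
where $s_i^*=s_1-\sum_{j=2}^ie_j^*$. With $c=w-\epsilon_w$ and $d_i^*=e_i^*-\epsilon$, the safety distances are
\[
d_i^\rho=d_i^*+\tilde e_i,\quad
d_i^{\eta_L}=c-\tilde y_i,\quad
d_i^{\eta_R}=c+\tilde y_i,
\]
and $d_i^\eta=\min\{d_i^{\eta_L},d_i^{\eta_R}\}$. Let $\mathcal D$ be the set of states with $d_i^\rho>0$, $d_i^\eta>0$ and $|\tilde\theta_i|<\pi/2$ for all $i\ge2$. On $\mathcal D$,
\begin{equation}\label{eq:h}
|\chi_i^r\tilde y_i|<1-\epsilon_w/w,\qquad h_i>\epsilon_w/w.
\end{equation}

\begin{rem}\label{rem:hyp}
The bound on $d\chi^r/ds$ is used only to bound $a_i$, whose formula contains this derivative. It is used tacitly for the same purpose in \cite{Chen}. In turn, \cite[Assumption~3]{Chen} has a clause that we drop: an arc-length separation above $\epsilon$ should imply a Euclidean separation above $\epsilon$. Read literally, that clause gives every arc of length $\epsilon$ a chord of length at least $\epsilon$, which forces $\chi^r\equiv0$. Assumption~\ref{ass:road} therefore covers the literal hypothesis of \cite{Chen} as well as the intended curved roads. The initial ordering required in \cite[Assumption~4]{Chen} follows from $d_i^\rho(0)>0$.
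\end{rem}

\begin{prob}
Under Assumptions~\ref{ass:graph}--\ref{ass:road} and the initial conditions of \cite[Theorem~1]{Chen}, show that the controller below keeps the state in $\mathcal D$, has bounded inputs, and makes the desired formation asymptotically stable.
\end{prob}

\section{The platooning and merging controller}\label{sec:control}
This section recalls the controller of \cite{Chen} and computes its closed loop on $\mathcal D$. The gains $k,k_1,\dots,k_6$ are arbitrary positive numbers.

\subsection{Lateral controller}
Write $\sinc\theta=\sin\theta/\theta$, with $\sinc0=1$. The steering law is
\begin{equation}\label{eq:chi}
\begin{aligned}
\chi_i={}&-k_1\tilde y_i\sinc\tilde\theta_i-k_2\sign(v_i)\tilde\theta_i+\chi_i^r/h_i\\
&-b^\eta(\tilde y_i)\sign(v_i)\sin\tilde\theta_i .
\end{aligned}
\end{equation}
Its last term is the barrier feedback, with coefficient
\[
b^\eta(y)=k_3\Big(\frac1{c-y}+\frac1{c+y}\Big).
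\]
Substitute \eqref{eq:chi} in \eqref{eq:frenet} and factor out $\omega_i=v_i\sinc\tilde\theta_i$. Since $\sinc\tilde\theta_i>0$, the result is
\begin{equation}\label{eq:lat}
\left\{
\begin{aligned}
\dot{\tilde y}_i&=\omega_i\tilde\theta_i\\
\dot{\tilde\theta}_i&=-k_1\omega_i\tilde y_i
-|\omega_i|\Big(\frac{k_2}{\sinc\tilde\theta_i}+b^\eta(\tilde y_i)\Big)\tilde\theta_i .
\end{aligned}
\right.
\end{equation}
This has the form \eqref{eq:osc}, with energy $E_i^\eta=k_1\tilde y_i^2+\tilde\theta_i^2$.

\subsection{Longitudinal controller}
Starting from $a_1^r=\dot v^*$, the virtual accelerations are
\begin{equation}\label{eq:ar}
a_i^r=a_{i-1}^r+k_4\tilde e_i+k_5\nu_i+k_6\nu_i/d_i^\rho .
\end{equation}
The actual acceleration is
\begin{equation}\label{eq:a}
\begin{aligned}
a_i={}&\frac1{\cos\tilde\theta_i}\Big(a_i^r(1-\chi_i^r\tilde y_i)
+v_i\dot{\tilde\theta}_i\sin\tilde\theta_i\\
&-v_i^r(\dot\chi_i^r\tilde y_i+\chi_i^r\dot{\tilde y}_i)\Big)-k(h_iv_i^r-v_i),
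\end{aligned}
\end{equation}
where $\dot\chi_i^r=v_i^r\,\frac{d\chi^r}{ds}(s_i)$ and the other derivatives are given by \eqref{eq:frenet}. The last term vanishes by \eqref{eq:vr}, and the rest equals $h_ia_i^r+\dot h_iv_i^r$. Since $v_i=h_iv_i^r$ and $h_i>0$, the equation $\dot v_i=a_i$ is equivalent to $\dot v_i^r=a_i^r$. Hence
\begin{equation}\label{eq:lon}
\left\{
\begin{aligned}
\dot{\tilde e}_i&=\nu_i\\
\dot\nu_i&=-k_4\tilde e_i-\Big(k_5+\frac{k_6}{d_i^*+\tilde e_i}\Big)\nu_i .
\end{aligned}
\right.
\end{equation}
This also has the form \eqref{eq:osc}, with $\omega=1$ and energy $E_i^\rho=k_4\tilde e_i^2+\nu_i^2$. The motion along the path is recovered from
\begin{equation}\label{eq:sum}
s_i=s_i^*-\sum_{j=2}^i\tilde e_j,\qquad
v_i^r=v^*-\sum_{j=2}^i\nu_j .
\end{equation}
On $\mathcal D$ the closed loop is thus equivalent to a cascade. The systems \eqref{eq:lon} are autonomous, and they drive \eqref{eq:lat} through \eqref{eq:sum} and $v_i=h_iv_i^r$.

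\section{Stability analysis}\label{sec:stab}
Applying Lemma~\ref{lem:osc} to the first stage of the cascade gives the following result.

\begin{lem}\label{lem:lon}
Let Assumptions~\ref{ass:graph} and~\ref{ass:leader} hold, and let $d_i^\rho(0)>0$ for all $i\ge2$. Then the solution of \eqref{eq:lon}, \eqref{eq:sum} exists for all $t\ge0$, and for each $i\ge2$:
\begin{enumerate}
\item $v_i^r$ and $a_i^r$ are bounded, and
\begin{equation}\label{eq:mrho}
d_i^\rho(t)\ge\min\{d_i^\rho(0),d_i^*\}\,e^{-\sqrt{E_i^\rho(0)}/k_6};
\end{equation}
\item $E_i^\rho$ is nonincreasing and tends to zero exponentially.
\end{enumerate}
\end{lem}

See Appendix~\ref{app:lon} for the proof. Applying Lemma~\ref{lem:osc} to the second stage gives the main result.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{ass:graph}--\ref{ass:road} hold, and let the followers \eqref{eq:bicycle} use the controller \eqref{eq:chi}, \eqref{eq:ar}, \eqref{eq:a}. Suppose that for all $i\ge2$
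\[
d_i^\rho(0)>0,\quad d_i^\eta(0)>0,\quad
k_1\tilde y_i^2(0)+\tilde\theta_i^2(0)<\frac{\pi^2}4 .
\]
Then the closed loop has a unique solution on $[0,\infty)$, and for each $i\ge2$:
\begin{enumerate}
\item $|\tilde\theta_i|<\pi/2$ and $|\chi_i^r\tilde y_i|<1$ at all times, and $d_i^\rho$, $d_i^{\eta_L}$, $d_i^{\eta_R}$ stay positive. More precisely, \eqref{eq:mrho} holds and
\begin{equation}\label{eq:meta}
d_i^\eta(t)\ge d_i^\eta(0)\,e^{-\sqrt{E_i^\eta(0)}/k_3};
\end{equation}
\item the inputs $\chi_i$ and $a_i$ are defined and bounded on $[0,\infty)$;
\item $(\tilde y_i,\tilde\theta_i)$ and $(\tilde s_i,\tilde v_i)$ tend to zero exponentially. The origin is asymptotically stable, both for $(\tilde y_i,\tilde\theta_i)$ and for the full error vector $\xi=(\tilde y_j,\tilde\theta_j,\tilde s_j,\tilde v_j)_{j\ge2}$.
\end{enumerate}
\end{thm}

See Appendix~\ref{app:main} for the proof. In view of Remark~\ref{rem:hyp}, this contains \cite[Theorem~1]{Chen}. That statement assumes $E_i^\eta(0)<(\pi/2-\epsilon_1)^2$ for a small $\epsilon_1>0$, which implies the condition above. It also asks that the barrier terms be finite at $t=0$, which is automatic when the initial distances are positive.

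\section{Conclusion}\label{sec:concl}
Both loops of the controller in \cite{Chen} are oscillators whose damping is not integrable at the boundary of the safe region. Under the hypotheses of Theorem~\ref{thm:main}, a single estimate keeps them a fixed distance from that boundary, and bounded inputs and exponential convergence follow. As in \cite{Chen}, the model has no input saturation and inter-vehicle safety is measured in arc length. The explicit margins \eqref{eq:mrho} and \eqref{eq:meta} may be a useful starting point for treating actuator limits.

\appendix
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of Lemma~\ref{lem:osc}}\label{app:osc}
On the maximal interval of existence, \eqref{eq:osc} gives
\begin{equation}\label{eq:Edot}
\dot E=-2|\omega|gz^2=-2g|z||\dot x|\le0 .
\end{equation}

\emph{Proof of item (1):}
Let $m=\max\{B(x(0)),0\}+\sqrt{E(0)}$ and $M=B^{-1}(m)\ge0$. Define
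\begin{equation}\label{eq:F}
\beta=\max\{m-B(x),0\},\qquad F=E-\kappa M^2-\beta^2 .
\end{equation}
One may think of $\beta$ as the speed that the barrier can absorb between $x$ and $M$. The function $F$ is $C^1$ in time, because $r\mapsto\max\{r,0\}^2$ is $C^1$. At $t=0$ we have $\beta\ge\sqrt{E(0)}$, so $F(0)\le0$. By \eqref{eq:Edot} and $g\ge b$,
\[
\dot F=\dot E+2\beta\,b(x)\dot x\le2b(x)|\dot x|\,(\beta-|z|).
\]
We claim that $\beta\le|z|$ whenever $F>0$. This is clear if $\beta=0$. Otherwise $0<\beta^2<E\le m^2$, so $0<B(x)<m$, that is, $0<x<M$. Then
\[
z^2=E-\kappa x^2>E-\kappa M^2>\beta^2,
\]
as claimed. Thus $\dot F\le0$ whenever $F>0$, and $F$ never becomes positive. Since $x>M$ would give $F=\kappa(x^2-M^2)+z^2>0$, we have $x\le M$. This is the upper bound in \eqref{eq:bound}. The same argument for $(-x,-z)$, with the barrier $r\mapsto b(-r)$ on $-I$, gives the lower bound.

By \eqref{eq:bound} and $|z|\le\sqrt{E(0)}<R$, the solution stays in a compact subset of $\Omega$. It therefore exists for all $t\ge0$.

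\emph{Proof of item (2):}
By compactness, $g$ stays between two positive constants. Choose $\delta>0$ so small that $\delta\le\sqrt\kappa/2$ and $\delta(3+g^2/\kappa)\le2g$ along the solution. The function $V=E+2\delta xz$ then satisfies $E/2\le V\le3E/2$. For large $t$ we have $\omega\ge\omega_0$ with a constant $\omega_0>0$. Using $-2gxz\le\kappa x^2+g^2z^2/\kappa$, we get for such $t$
\begin{align*}
\dot V&=\omega\big[-2gz^2+2\delta(z^2-\kappa x^2-gxz)\big]\\
&\le-\omega\big[\delta\kappa x^2+(2g-2\delta-\delta g^2/\kappa)z^2\big]\\
&\le-\delta\omega E\le-\tfrac23\delta\omega_0V .
\end{align*}
Hence $V$ and $E$ tend to zero exponentially. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:lon}}\label{app:lon}
Apply Lemma~\ref{lem:osc} to \eqref{eq:lon} with $(x,z)=(\tilde e_i,\nu_i)$, $\kappa=k_4$, $\omega=1$, $R=\infty$ and $I=(-d_i^*,\infty)$. The function $b(x)=k_6/(d_i^*+x)$ is a barrier, since $B(x)=k_6\ln(1+x/d_i^*)$. This gives global existence and item (2). As $B(\tilde e_i)=k_6\ln(d_i^\rho/d_i^*)$, the lower bound in \eqref{eq:bound} is \eqref{eq:mrho}. All of $\tilde e_j$, $\nu_j$ and $1/d_j^\rho$ are now bounded, so $v_i^r$ and $a_i^r$ are bounded by \eqref{eq:sum} and \eqref{eq:ar}. \hfill$\blacksquare$

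\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
Lemma~\ref{lem:lon} determines $s_i(t)$ and $v_i^r(t)$ for all $t\ge0$. The rate in \eqref{eq:lat} is then
\[
\omega_i=v_i^r(t)\,\frac{1-\chi^r(s_i(t))\,\tilde y_i}{\cos\tilde\theta_i}\,\sinc\tilde\theta_i ,
\]
which is continuous and is locally Lipschitz in $(\tilde y_i,\tilde\theta_i)$. Lemma~\ref{lem:osc} applies to \eqref{eq:lat} with $(x,z)=(\tilde y_i,\tilde\theta_i)$, $\kappa=k_1$, $R=\pi/2$, $I=(-c,c)$ and $b=b^\eta$. Indeed, $E_i^\eta(0)<R^2$ by hypothesis, and $b^\eta$ is a barrier because
\[
B(y)=k_3\ln\frac{c+y}{c-y}.
\]

\emph{Proof of item (1):}
By Lemma~\ref{lem:osc}, $(\tilde y_i,\tilde\theta_i)$ exists for all $t\ge0$ and stays in a compact subset of $(-c,c)\times(-\pi/2,\pi/2)$. Together with \eqref{eq:mrho}, this shows that the solution of the cascade stays in $\mathcal D$. It is therefore the unique solution of the closed loop, and \eqref{eq:h} gives $|\chi_i^r\tilde y_i|<1$.

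Since $|B(\tilde y_i)|=k_3\ln\big((2c-d_i^\eta)/d_i^\eta\big)$, the bounds \eqref{eq:bound} give
\[
\frac{2c-d_i^\eta(t)}{d_i^\eta(t)}\le
\frac{2c-d_i^\eta(0)}{d_i^\eta(0)}\,e^{\sqrt{E_i^\eta(0)}/k_3}.
\]
If $d_i^\eta(t)<d_i^\eta(0)$, the numerator on the left is the larger one, and \eqref{eq:meta} follows. Otherwise \eqref{eq:meta} is trivial.

\emph{Proof of item (2):}
By compactness and \eqref{eq:h}, the quantities $b^\eta(\tilde y_i)$, $1/\cos\tilde\theta_i$, $h_i$ and $1/h_i$ are bounded. Hence $\chi_i$ is bounded by \eqref{eq:chi}. By Lemma~\ref{lem:lon}, so are $a_i^r$, $v_i^r$ and $v_i=h_iv_i^r$. Then $\dot{\tilde y}_i$ and $\dot{\tilde\theta}_i$ are bounded by \eqref{eq:frenet}, and $\dot\chi_i^r$ is bounded by Assumption~\ref{ass:road}. Every term of \eqref{eq:a} is therefore bounded.

\emph{Proof of item (3):}
By Lemma~\ref{lem:lon} and \eqref{eq:sum}, $v_i^r-v^*\to0$. Since $\inf v^*>0$, $h_i>\epsilon_w/w$ and $\sinc\tilde\theta_i>2/\pi$, it follows that $\liminf_{t\to\infty}\omega_i>0$. By Lemma~\ref{lem:osc}, $E_i^\eta$ is nonincreasing and tends to zero exponentially. This proves the assertions about $(\tilde y_i,\tilde\theta_i)$.

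The sum $\sum_{j\ge2}(E_j^\eta+E_j^\rho)$ is likewise nonincreasing and tends to zero exponentially. It is a positive definite quadratic form in $\zeta=(\tilde y_j,\tilde\theta_j,\tilde e_j,\nu_j)_{j\ge2}$, so $\zeta=0$ is stable and $\zeta\to0$ exponentially. The vectors $\xi$ and $\zeta$ are related by
\begin{align*}
\tilde s_i&=-\sum_{j=2}^i\tilde e_j, &
\tilde v_i&=(h_i-1)v^*-h_i\sum_{j=2}^i\nu_j,\\
\tilde e_i&=\tilde s_{i-1}-\tilde s_i, &
\nu_i&=\frac{v^*+\tilde v_{i-1}}{h_{i-1}}-\frac{v^*+\tilde v_i}{h_i},
\end{align*}
where $\tilde s_1=\tilde v_1=0$ and $h_1=1$. Here $v^*$ is bounded, and $h_i=1+O(|\tilde y_i|+|\tilde\theta_i|)$ near the origin, uniformly in $t$. So there is a constant $C$, independent of $t$, with $\|\xi\|\le C\|\zeta\|$ and $\|\zeta\|\le C\|\xi\|$ whenever either vector is small. Stability and exponential convergence therefore pass from $\zeta$ to $\xi$. \hfill$\blacksquare$

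\end{document}
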